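# A SHORT PROOF OF THE SINGULAR VALUE IDENTITIES FOR THE LEAST SQUARES RESIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r$ be the residual of a least squares problem $Bu\approx c$ in which $[c,B]$ has full column rank, let the columns of $Q$ form an orthonormal basis of the range of $B$, and let $\gamma>0$. A theorem of Liesen, Rozložník and Strakoš expresses $\|r\|$ through the singular values of $B$ and $[c\gamma,B]$, through the two extreme singular values of $[c\gamma,Q]$, and through the condition number of $[c\gamma,Q]$. We prove the whole theorem using one column operation, a dimension count and the Frobenius norm. The proof needs no auxiliary rotation and no eigenvalue computation. We then apply it to minimal residual Krylov subspace methods, in exact arithmetic and at steps with nonzero residual. There it improves the lower bound of the same authors on the effect of scaling by a factor of two, and the new constant is optimal.

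**Key words.** least squares residual, singular values, condition number, minimal residual methods, GMRES

**AMS subject classifications.** 65F20, 65F10, 15A18, 15A42

## 1. Introduction.

Let $B\in\mathcal R^{N,n}$ and $c\in\mathcal R^N$, $1\le n<N$, be such that $[c,B]$ has full column rank. The solution $y$ and the residual $r$ of the least squares (LS) problem $Bu\approx c$ are determined by

$$r=c-By,\qquad B^Tr=0. \tag{1.1}$$

The rank assumption gives $r\neq0$. Since $c-r$ is the orthogonal projection of $c$ onto the range of $B$, the residual depends on $B$ only through this range.

A small residual means that the columns of $[c,B]$ are nearly dependent. Liesen, Rozložník and Strakoš [5, Theorem 2.3] turned this statement into exact identities; see also [6]. (All numbers of theorems and formulas quoted from their work refer to [5].) These identities tie the convergence of minimal residual (MR) methods such as GMRES [9] to the conditioning of the basis used in simpler GMRES [13], and they underlie the discussion of its numerical stability in [5].

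The theorem has one part for a general matrix $B$ and one for its orthonormal factor $Q$. In [5] the part for $Q$ is established first, by a reduction to a two-by-two eigenvalue problem, and the general identity is then recovered through the QR-factorization. We proceed in the opposite direction. The general identity is the classical rule that a volume equals base times height. Once a dimension count has shown that the interior singular values of the augmented orthonormal matrix equal one, the part for $Q$ follows from this rule and a sum of squares.

Section 2 contains the proof, a comparison with earlier arguments, and an extension to bases that are not orthonormal. Section 3 gives the consequences for MR methods.

Singular values are ordered decreasingly, $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\dots\ge\sigma_{min}(\cdot)$, and $\kappa(\cdot)\equiv\sigma_1(\cdot)/\sigma_{min}(\cdot)$. The Euclidean and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$, and $e_1$ is the first column of the identity matrix $I$. For a matrix $X$ of full column rank, the singular value decomposition gives $\det(X^TX)=\prod_j\sigma_j^2(X)$ and $\|X\|_F^2=\sum_j\sigma_j^2(X)$.

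## 2. Identities for the least squares residual.

We state [5, Theorem 2.3] with its original assumptions and all of its conclusions.

**THEOREM 2.1.** *Let $[c,B]\in\mathcal R^{N,n+1}$ have full column rank, and let $r$ be given by (1.1). Let $B=QR$ with $Q\in\mathcal R^{N,n}$, $Q^TQ=I$, be a QR-factorization. For $\gamma>0$ put $\alpha\equiv1+\gamma^2\|c\|^2$. Then*

$$\|r\|=\frac{\sigma_{min}([c\gamma,B])}{\gamma}\prod_{j=1}^n\frac{\sigma_j([c\gamma,B])}{\sigma_j(B)}, \tag{2.1}$$

$$\|r\|=\frac1\gamma\,\sigma_{min}([c\gamma,Q])\,\sigma_1([c\gamma,Q]), \tag{2.2}$$

*and $\kappa\equiv\kappa([c\gamma,Q])$ satisfies*

$$\kappa=\frac{\alpha+(\alpha^2-4\gamma^2\|r\|^2)^{1/2}}{2\gamma\|r\|},\qquad \|r\|=\frac{\alpha}{\gamma}\,\frac{\kappa}{\kappa^2+1}. \tag{2.3}$$

*Proof.* Subtracting $By\gamma$ from the first column turns $X\equiv[c\gamma,B]$ into $[r\gamma,B]$. This is a right multiplication by a matrix of determinant one, so it preserves $\det(X^TX)$. As $B^Tr=0$, we obtain

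$$\det(X^TX)=\gamma^2\|r\|^2\det(B^TB),$$

and taking square roots gives (2.1).

Let $s_1\ge\dots\ge s_{n+1}$ be the singular values of $Y\equiv[c\gamma,Q]$. Every two-dimensional subspace of $\mathcal R^{n+1}$ contains a vector $z\ne0$ with first entry zero, and $\|Yz\|=\|z\|$ for such a vector. On the span of the first two right singular vectors we have $\|Yz\|\ge s_2\|z\|$, so $s_2\le1$. On the span of the last two we have $\|Yz\|\le s_n\|z\|$, so $s_n\ge1$. Hence $s_j=1$ whenever $2\le j\le n$.

Since $Q$ and $B$ have the same range, (2.1) holds with $Q$ in place of $B$ and the same $r$. This identity and $\|Y\|_F^2=\gamma^2\|c\|^2+n$ now read

$$s_1s_{n+1}=\gamma\|r\|,\qquad s_1^2+s_{n+1}^2=\alpha. \tag{2.4}$$

The first equation is (2.2). Dividing the second by the first gives

$$\kappa+\kappa^{-1}=\frac{\alpha}{\gamma\|r\|}, \tag{2.5}$$

and (2.3) is this equation solved for $\kappa\ge1$ and for $\|r\|$. □

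Identity (2.1) goes back, for $\gamma=1$, to Van Huffel and Vandewalle [11, Theorem 6.9], and another proof was given by Paige and Strakoš [8]. Special cases of (2.3) are due to Liesen [4, Section 5.5.2]. The tools used above are classical. The first paragraph of the proof is the formula for the distance from a subspace as a quotient of Gram determinants [2, Chapter IX]. The second is the dimension count behind the Cauchy interlacing theorem, in the case where a plane suffices. What we add is the way they are combined, which makes (2.2) a special case of (2.1) and reduces (2.3) to one division.

For comparison, the proof in [5] decomposes $c=Qh+r$ and introduces an orthogonal matrix that maps $h$ to a multiple of $e_1$. It then forms block factorizations of the Gram matrices of $[c\gamma,Q]$ and $[c\gamma,B]$, and computes the eigenvalues of a two-by-two block. These must enclose the number one in order to be the extreme eigenvalues. None of these steps occurs above. In particular, we never evaluate $s_1$ or $s_{n+1}$, and there are no separate cases for $n=1$, for $Q^Tc=0$ or for multiple singular values.

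A second route to the orthonormal part is through rank-one modifications of orthogonal matrices. With $q\equiv r/\|r\|$, the matrix $[q,Q]$ has orthonormal columns, and $[c\gamma,Q]=[q,Q]+(c\gamma-q)e_1^T$. Wadenbäck [12] determined the singular values of square matrices of this form. His proof constructs eigenvectors, distinguishes two cases, and uses a separate lemma to order the eigenvalues. In the present setting, (2.4) and $c^Tq=\|r\|$ give at once

$$s_1\pm s_{n+1}=(\alpha\pm2\gamma\|r\|)^{1/2}=\|c\gamma\pm q\|,$$

and the identity with the minus sign corresponds to [12, Theorem 1].

The proof of Theorem 2.1 has a geometric reading. The matrix $[c\gamma,Q]$ maps the unit ball onto an ellipsoid, and one central hyperplane section of this ellipsoid is a unit ball. Only the longest and the shortest semiaxis can therefore differ from one. The volume fixes their product, and the Frobenius norm fixes the sum of their squares.

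The column operation also gives the pseudoinverse identities of [5, Theorem 2.1], the first of which goes back to Stewart [10]. Write $X=ZL$, where $Z\equiv[r\gamma,B]$ and $L$ is unit lower triangular. Then $X^\dagger=L^{-1}(Z^TZ)^{-1}Z^T$ and $e_1^TL^{-1}=e_1^T$. Since $Z^TZ=\mathrm{diag}(\gamma^2\|r\|^2,B^TB)$,

$$e_1^TX^\dagger=\frac{r^T}{\gamma\|r\|^2},\qquad e_1^T(X^TX)^{-1}e_1=\frac1{\gamma^2\|r\|^2}.$$

Without orthonormality, the two equations in (2.4) become two-sided bounds.

**PROPOSITION 2.2.** *Let $[c,B]\in\mathcal R^{N,n+1}$ have full column rank, let $r$ be given by (1.1), and let $\gamma>0$. Then the singular values $t_1\ge\dots\ge t_{n+1}$ of $[c\gamma,B]$ satisfy*

$$\sigma_{min}(B)\le\frac{t_1t_{n+1}}{\gamma\|r\|}\le\sigma_1(B),\qquad \sigma_{min}^2(B)\le t_1^2+t_{n+1}^2-\gamma^2\|c\|^2\le\sigma_1^2(B). \tag{2.6}$$

*Proof.* By (2.1) and the formula for the Frobenius norm,

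$$\frac{t_1t_{n+1}}{\gamma\|r\|}=\frac{\prod_{j=1}^n\sigma_j(B)}{\prod_{j=2}^nt_j},\qquad t_1^2+t_{n+1}^2-\gamma^2\|c\|^2=\sum_{j=1}^n\sigma_j^2(B)-\sum_{j=2}^nt_j^2.$$

The interlacing theorem for an appended column [3, Section 8.6] states that $t_j\ge\sigma_j(B)\ge t_{j+1}$ for $1\le j\le n$. On the right hand sides, replacing each $t_j$ by $\sigma_{j-1}(B)$ gives the lower bounds, and replacing it by $\sigma_j(B)$ gives the upper bounds. □

Bounds closely related to the first pair in (2.6) are given in [8]. Lotfi, Langou and Meysami [7] bound the condition number after a column is appended to a general matrix of full column rank, using the eigenvalues of a rank-two bordered matrix.

## 3. Conditioning of the basis in MR methods.

Let $A\in\mathcal R^{N,N}$ be nonsingular, and let $r_0$ be the initial residual for a system $Ax=b$. In exact arithmetic, the $n$-th residual $r_n$ of an MR method is the LS residual of $r_0$ with respect to the space

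$$A\mathcal K_n,\qquad \mathcal K_n\equiv\mathrm{span}\{r_0,Ar_0,\dots,A^{n-1}r_0\}.$$

Assume that $r_n\ne0$, that is, $r_0\notin A\mathcal K_n$. Then $\mathcal K_n$ has dimension $n$, since otherwise it would be $A$-invariant and $A\mathcal K_n=\mathcal K_n$ would contain $r_0$. If the columns of $W_n$ form an orthonormal basis of $A\mathcal K_n$, the matrix $[r_0,W_n]\in\mathcal R^{N,n+1}$ thus has full column rank. Put

$$\rho_0\equiv\|r_0\|,\qquad \kappa_\gamma\equiv\kappa([r_0\gamma,W_n]),\qquad \kappa_*\equiv\kappa([r_0/\rho_0,W_n]).$$

With $c=r_0$ and $Q=W_n$, equation (2.5) becomes

$$\kappa_\gamma+\kappa_\gamma^{-1}=\frac{2\rho_0}{\|r_n\|}+\eta,\qquad \eta\equiv\frac{\gamma\,(\rho_0-\gamma^{-1})^2}{\|r_n\|}. \tag{3.1}$$

For $\gamma=\rho_0^{-1}$ we have $\eta=0$, and hence

$$\kappa_*+\kappa_*^{-1}=\frac{2\rho_0}{\|r_n\|},\qquad \kappa_*^{-1}\le\frac{\|r_n\|}{\rho_0}\le2\kappa_*^{-1}. \tag{3.2}$$

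These are the relations (3.6) and (3.8) of [5]; the upper bound is due to Walker and Zhou [13, Lemma 3.1]. Comparing (3.1) with (3.2) shows the effect of any other scaling.

**THEOREM 3.1.** *Let $A$ be nonsingular, $r_n\ne0$ and $\gamma>0$. With the notation above,*

$$\kappa_*+\eta\;\le\;\kappa_\gamma\;<\;\kappa_*+\eta+\frac{\|r_n\|}{\rho_0}. \tag{3.3}$$

*Proof.* The function $t+t^{-1}$ is strictly increasing for $t\ge1$, and $\eta\ge0$. Hence (3.1) and (3.2) imply $\kappa_\gamma\ge\kappa_*$. Subtracting the equation in (3.2) from (3.1) gives

$$\kappa_\gamma-\kappa_*-\eta=\kappa_*^{-1}-\kappa_\gamma^{-1}.$$

The right hand side is nonnegative and smaller than $\kappa_*^{-1}\le\|r_n\|/\rho_0$. □

The lower bound in [5, Theorem 3.1] has $\eta/2$ in place of $\eta$. For the optimality of the scaling $\gamma=\rho_0^{-1}$, see also Demmel [1].

The coefficient one of $\eta$ in the lower bound of (3.3) cannot be increased. Take $N=2$, $n=1$, $r_0=e_1$, and let $A$ be the rotation through an angle $\theta\in(0,\pi/2)$, so that $\|r_1\|=\sin\theta$. For fixed $\gamma\ne1$ and $\theta\to0$ we have $\eta\to\infty$, and (3.3) gives $(\kappa_\gamma-\kappa_*)/\eta\to1$.

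## 4. Conclusions.

For an LS problem whose augmented matrix has full column rank, all identities of [5, Theorem 2.3] follow from a volume, a sum of squares, and the fact that appending a column to an orthonormal basis leaves the interior singular values equal to one. The argument produces the condition number in the symmetric form (2.5). In exact arithmetic, and as long as the MR residual is nonzero, this form determines the loss of conditioning caused by scaling the initial residual up to an additive error smaller than the relative residual norm.
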